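\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{theorem*}{Theorem}

\newcommand{\PropOne}{\ensuremath{\mathrm{Prop1}}}
\newcommand{\PropTwo}{\ensuremath{\mathrm{Prop2}}}
\newcommand{\PS}{\mathrm{PS}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{$(1+\eps)$-Prop1 with Nearly Constant Amortized Recourse\\ under Eligibility Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indivisible items arrive online and must be divided among $m$ agents, and each item can go only to some of the agents. Biburger, Megow, and Shahkarami showed that irrevocable deterministic algorithms then approximate proportionality up to one item (\PropOne) no better than $\Theta(\sqrt m)$ for chores and $\Theta(\log m)$ for goods, even under identical valuations. They asked whether limited recourse helps.

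We show that very little recourse reduces both factors to $1+\eps$, and does so for \emph{arbitrary additive valuations}. For goods, a deterministic algorithm maintains $(1+\eps)$-\PropOne{} with at most $1/\eps$ amortized reassignments per item. For chores, $O_\eps(\log^* m)$ amortized reassignments suffice deterministically, and $O_\eps(1)$ suffice in expectation against an oblivious adversary. With $O(\log^4 m)$ amortized reassignments, the multiplicative loss can be avoided at the cost of a second item: we deterministically maintain exact proportionality up to two items, for goods and for chores. These results hold even if the shares come from an arbitrary fractional allocation revealed online.

We also prove two lower bounds for deterministic algorithms. For chores, any factor $o(\log m)$ requires $1-o(1)$ reassignments per item. For goods, exact \PropOne{} requires $\Omega(\log m)$.
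\end{abstract}

\section{Introduction}

When jobs are shared among machines, or donations among charities, an item often suits only some of the recipients. A natural fair share for an agent is then the amount it would get if each item were split equally among the agents eligible for it. Offline, one can always meet these shares up to a single item, a guarantee known as \PropOne.

Biburger, Megow, and Shahkarami~\cite{BMS26} introduced the online version of this problem and found that eligibility is expensive. With identical valuations and no eligibility constraints, a greedy rule is \PropOne. With constraints, the best deterministic algorithm must relax the shares by a factor $\Theta(\sqrt m)$ for chores and $\Theta(\log m)$ for goods, where $m$ is the number of agents. General additive valuations are worse. The factor is $\Omega(m)$ for chores~\cite{BMS26}, and for goods it is not bounded by any function of $m$~\cite{NT26,DS26}.

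These bounds assume that no decision is ever revised, although jobs can often be migrated and resources handed over at some cost. Limited recourse is one of the directions left open in~\cite{BMS26}. Recomputing the allocation after each arrival restores \PropOne, but may move almost every item each time. We show that nearly the offline guarantee is available when the average item moves a constant, or almost constant, number of times.

\subsection{Our Results}

Valuations are additive, the items are either all goods or all chores, and items never depart. Fairness must hold after every arrival. An algorithm has \emph{recourse} $r$ if, for every $n$, it makes at most $rn$ reassignments during the first $n$ arrivals. Our algorithms know nothing about future items, and their bounds depend neither on the number of items nor on the range of values. Table~\ref{tab:results} lists them.

\paragraph{Proportionality for chores.}
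Our main result replaces the factors $\Theta(\sqrt m)$ and $\Omega(m)$ by $1+\eps$. As usual, $\log^*$ is the iterated logarithm.

\begin{theorem*}[informal; see Section~\ref{sec:chores}]
For additive chores, $(1+\eps)$-\PropOne{} can be maintained deterministically with recourse $O_\eps(\log^* m)$, and with expected recourse $O_\eps(1)$ against an oblivious adversary. Every deterministic algorithm with factor $o(\log m)$ has recourse at least $1-o(1)$.
\end{theorem*}

\paragraph{Proportionality for goods.}
For goods, a deterministic algorithm achieves constant recourse.

\begin{theorem*}[informal; see Section~\ref{sec:goods}]
For additive goods, $(1+\eps)$-\PropOne{} can be maintained deterministically with recourse $1/\eps$. For small $\eps$ and large $m$, every deterministic algorithm needs recourse $\Omega(\log\min\{m,1/\eps\})$.
\end{theorem*}

The upper bound also holds for large $\eps$. Thus goods and chores remain separated: with recourse $1/2$, a deterministic algorithm achieves the factor $3$ for goods, but loses $\Omega(\log m)$ for chores.

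\paragraph{No multiplicative loss.}
A loss of an $\eps$ fraction of the share grows as items accumulate. With polylogarithmic recourse, it can be confined to an $\eps$ fraction of one item.

\begin{theorem*}[informal; see Section~\ref{sec:additive}]
For additive goods and for additive chores, a deterministic algorithm with recourse $O_\eps(\log^4 m)$ meets every share up to one item and an $\eps$ fraction of a second. In particular, proportionality up to two items (\PropTwo) can be maintained exactly with recourse $O(\log^4 m)$.
\end{theorem*}

None of the upper bounds needs the equal split. The shares may come from any fractional allocation that is revealed item by item. The results are therefore online counterparts of the rounding theorems of Lenstra, Shmoys, and Tardos~\cite{LST90} and Bez\'akov\'a and Dani~\cite{BD05}. We do not determine the recourse needed for exact \PropOne, nor whether the factor $\log^* m$ is necessary.

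\begin{table}[t]
\centering\small
\begin{tabular}{lcc}
\toprule
Guarantee & Chores & Goods\\
\midrule
$(1+\eps)$-\PropOne, deterministic & $O(\eps^{-2}\log^* m+\eps^{-4}\log^2(2/\eps))$ & $1/\eps$\\
$(1+\eps)$-\PropOne, randomized & $O(\eps^{-1}\log(2/\eps))$ & $1/\eps$\\
exact \PropTwo, deterministic & $O(\log^4 m)$ & $O(\log^4 m)$\\
\bottomrule
\end{tabular}
\caption{Recourse of our algorithms for additive valuations and $0<\eps\le1$. The randomized bound for chores is in expectation against an oblivious adversary.}
\label{tab:results}
\end{table}

\subsection{Overview of techniques}

Both $(1+\eps)$-algorithms use the number of times an item has moved as its price. An agent who is short of goods takes the good with the lowest price per unit of value. An overloaded machine evicts the job with the lowest price per unit of size. The total price is then the quantity we want to bound. The difficulty is that shares change, so the price level at an agent can fall as well as rise. We handle this by considering, for each price level separately, the last time the agent acted at or above it. For goods, this is the whole proof.

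For chores, we must also decide where an evicted job goes. Trying all eligible machines in turn would cost a factor $m$. We represent each possible placement by a point in a plane attached to its machine. Of the first $N$ placements, those that end in eviction lie under staircases with total area at most $N/(1+\eps)$ and at most $n$ corners. If the placements are spread evenly, such staircases cannot contain almost all of them unless $N$ is comparable to $n$. Random placements are sufficiently even, by a counting argument. The deterministic rule balances placements over a fixed partition of the plane, whose cells have tower-type lengths near the axes.

The third result uses different tools. We maintain a sparse fractional allocation that changes in few entries. Sparsity makes an additive slack of $\eps$ items per agent enough to guarantee short augmenting paths.

\subsection{Related Work}

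\paragraph{Online fair division.}
The closest work is~\cite{BMS26}, whose model and share we use; that paper also credits the share to independent offline work of Sun, Wang, and Li. Randomization alone does not give a constant factor. For goods, Cohen, Teh, and Wooldridge~\cite{CTW26} show that irrevocable algorithms lose $\Theta(\log\log m)$ against this share when the adversary is oblivious. Reassignments have been studied without eligibility constraints. He et al.~\cite{HPPZ19} bound the number of changes needed to maintain EF1. Huang and Teh~\cite{HT26} require that no change harms an agent, and maintain EF1 with $O(n^2)$ reassignments in total. We know of no earlier recourse bounds for the eligibility-aware share under general valuations.

\paragraph{Scheduling and matching with recourse.}
Gupta, Kumar, and Stein~\cite{GKS14} maintain matchings with relaxed capacities under constant recourse. Krishnaswamy, Li, and Suriyanarayana~\cite{KLS23} maintain a $(2+\eps)$-approximate makespan on unrelated machines with recourse $O_\eps(\log n)$, using a dynamic form of Shmoys--Tardos rounding~\cite{ST93}. With constant recourse they obtain a randomized $O(\log\log n/\log\log\log n)$-approximation. Those guarantees refer to one global threshold. Ours refer to an individual, growing share, which may be much smaller than a single job. For unit items with two eligible agents, low discrepancy with polylogarithmic recourse is known from dynamic carpooling~\cite{GGKKS22,EPS25}.

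Several of our ingredients are classical. Prices that rise with each move come from auction algorithms~\cite{Ber88}, and are related to the ranks of Bosek et al.~\cite{BLSZ14} and the heights of~\cite{GKS14,KLS23}. The quadratic potential is standard in carpooling~\cite{AAN98}. Section~\ref{sec:additive} uses the sorted prefixes of~\cite{ST93} and the logarithmic method of Bentley and Saxe~\cite{BS80}.

\section{Preliminaries}

There are $m\ge2$ agents, also called machines. Item $j$ arrives at time $j$ and reveals a nonempty set $\M(j)$ of eligible agents and a size $p_{ij}\ge0$ for each $i\in\M(j)$. Sizes are costs for chores, which we also call jobs, and utilities for goods. After each arrival, the algorithm outputs an allocation $\sigma$ of all items so far, with $\sigma(j)\in\M(j)$. We write $A_i=\sigma^{-1}(i)$, $p_i(S)=\sum_{j\in S}p_{ij}$, and $L_i=p_i(A_i)$. A \emph{reassignment} is a change of an item's owner between consecutive outputs.

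\paragraph{Proportional share.}
Each item comes with weights $x_{ij}>0$ for $i\in\M(j)$ that sum to $1$. The share of agent $i$ at time $t$ is
\[
\PS_i(t)=\sum_{j\le t:\ i\in\M(j)}x_{ij}\,p_{ij}.
\]
We omit $t$ when it is the current time. The share of~\cite{BMS26} is the case $x_{ij}=1/|\M(j)|$. Our lower bounds use this case, and our upper bounds allow any weights. A zero weight can be handled by deleting the agent from $\M(j)$.

\paragraph{Approximate proportionality.}
Let $\alpha\ge1$. An allocation of chores is \emph{$\alpha$-\PropOne} if every agent $i$ can reach load at most $\alpha\PS_i$ by discarding at most one of its own jobs. An allocation of goods is \emph{$\alpha$-\PropOne} if every agent $i$ can reach value at least $\PS_i/\alpha$ by adding at most one good that it is eligible for and does not own. \PropTwo{} is the same condition with two items and $\alpha=1$.

\section{Online Proportionality for Chores}\label{sec:chores}

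We prove the following two theorems with one algorithm and two routing rules.

\begin{theorem}\label{thm:chores-det}
For additive chores and $0<\eps\le1$, a deterministic online algorithm maintains $(1+\eps)$-\PropOne{} with recourse $O(\eps^{-2}\log^* m+\eps^{-4}\log^2(2/\eps))$.
\end{theorem}

\begin{theorem}\label{thm:chores-rand}
For additive chores and $0<\eps\le1$, a randomized online algorithm maintains $(1+\eps)$-\PropOne{} with probability one. On every input fixed in advance, it makes $O(n\eps^{-1}\log(2/\eps))$ reassignments in expectation during the first $n$ arrivals.
\end{theorem}

A job of size zero on some eligible machine is put there permanently and then ignored. This only lowers the shares that we use. So assume that all sizes are positive, and let $\alpha=1+\eps$.

\subsection{Evictions and Staircases}

\paragraph{Eviction algorithm.}
Each job $j$ has a counter $b_j$, initially $0$, and is \emph{waiting} when it arrives. After updating the shares, repeat the following while some job $j$ is waiting.
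\begin{enumerate}
\item Increase $b_j$ by one, and \emph{place} $j$ on a machine $i\in\M(j)$ chosen by a routing rule.
\item While $i$ violates $\alpha$-\PropOne, \emph{evict} a job $j'\in A_i$ of minimum \emph{density} $b_{j'}/p_{ij'}$. The evicted job is waiting again.
\end{enumerate}
Shares never decrease, so the allocation is $\alpha$-\PropOne{} when the loop ends. It suffices to bound the number of placements, which also proves termination.

An \emph{option} is a triple $(i,j,r)$ with $i\in\M(j)$ and an integer $r\ge1$. It stands for making the $r$-th placement of $j$ on $i$. Its \emph{weight} is $x_{ij}$. Each machine has its own copy of the quadrant $(0,\infty)^2$, and the option is located at the point
\[
(u,v)=\bigl(\PS_i(j),\ r/p_{ij}\bigr)
\]
of the copy of $i$. A \emph{box} is a set $(0,u]\times(0,v]$, and a set is \emph{down-closed} if it is a union of boxes.

\begin{lemma}\label{lem:area}
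The options of machine $i$ in a down-closed set have total weight at most the area of that set.
\end{lemma}
\begin{proof}
If the set contains the option $(i,j,r)$, it contains the rectangle
\[
\bigl(\PS_i(j-1),\PS_i(j)\bigr]\times\bigl((r-1)/p_{ij},\,r/p_{ij}\bigr],
\]
whose area is $x_{ij}$. These rectangles are pairwise disjoint.
\end{proof}

Consider the moment just after the $N$-th placement, and suppose that at most $n$ jobs have arrived. Then $\sum_jb_j=N$, and at least $N-n$ placements have ended in eviction. Define the \emph{staircase} of machine $i$ by
\[
g_i(v)=\sum_{j\in A_i:\ b_j/p_{ij}\ge v}p_{ij},
\qquad
S_i=\{(u,v)\in(0,\infty)^2:\ \alpha u\le g_i(v)\}.
\]

\begin{lemma}\label{lem:stairs}
The staircases are unions of at most $n$ boxes in total, and their total area is at most $N/\alpha$. Every placement on $i$ that has ended in eviction lies in $S_i$.
\end{lemma}
\begin{proof}
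The function $g_i$ is nonincreasing, has at most $|A_i|$ steps, and has integral $\sum_{j\in A_i}b_j$. This gives the first statement.

Suppose that $(i,j,r)$ has ended in eviction, and let $v=r/p_{ij}$. Consider the last eviction from $i$ of a job of density at least $v$. It happened at a time $t\ge j$. The machine violated $\alpha$-\PropOne{} just before it, so the jobs that remained had total size greater than $\alpha\PS_i(t)$. By the eviction rule, they all had density at least $v$. Hence none of them has been evicted since, and their counters are unchanged. Thus $g_i(v)>\alpha\PS_i(t)\ge\alpha\PS_i(j)$.
\end{proof}

For a counter vector $b$, let $\Omega_b$ be the set of options $(i,j,r)$ with $r\le b_j$. Its total weight is $\sum_jb_j$.

\subsection{Random Routing}

The randomized rule places job $j$ on machine $i$ with probability $x_{ij}$, independently each time. The staircases depend on these choices. We therefore cover all possible staircases by a small family of sets, in the manner of a bracketing bound in empirical process theory.

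\begin{lemma}\label{lem:cover}
Fix $n$ jobs and a counter vector $b$ with sum $N\ge n$. There is a family $\mathcal B_b$ of at most $(eN/n)^{2n}$ subsets of $\Omega_b$ with the following property. Given at most $n$ boxes, on any machines, let $X$ be the set of options of $\Omega_b$ that lie in them. Then some $B\in\mathcal B_b$ contains $X$, and $B\setminus X$ has weight at most $2n$.
\end{lemma}
\begin{proof}
Order $\Omega_b$ in two ways. The first order is by increasing machine index and then by increasing $u$. The second is by \emph{decreasing} machine index and then by increasing $v$. The options in one box on one machine form the intersection of a prefix of the first order with a prefix of the second.

For $a\in\{1,\dots,N\}$, let $I_a$ and $J_a$ be the longest prefixes of weight at most $a$ in the two orders. Every prefix extends to one of these by adding weight at most $1$. Hence the family $\mathcal B_b$ of all unions of at most $n$ sets $I_a\cap J_c$ has the required property.

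In such a union we may discard any pair $(a,c)$ that is coordinatewise dominated by another. Among the remaining pairs, $c$ strictly decreases as $a$ increases. The union is therefore determined by the set of values of $a$ and the set of values of $c$. Each has at most $\sum_{s\le n}\binom Ns\le(eN/n)^n$ possibilities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chores-rand}]
Draw the machine for the $r$-th placement of $j$ in advance, independently for all pairs $(j,r)$. Fix an integer $N=Kn\ge n$, and suppose that the $N$-th placement occurs during the first $n$ arrivals. By Lemmas~\ref{lem:area}--\ref{lem:cover}, there are then a vector $b$ with sum $N$ and a set $B\in\mathcal B_b$ of weight at most $N/\alpha+2n$ such that at most $n$ of the $N$ drawn options with $r\le b_j$ lie outside $B$.

Fix $b$ and a set $B\in\mathcal B_b$ of at most this weight. The number $Y$ of these draws outside $B$ is a sum of independent indicators, with mean
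$\mu\ge N-N/\alpha-2n\ge\eps N/2-2n$. Therefore
\[
\Pr[Y\le n]\le2^n\,\mathbb E[2^{-Y}]\le2^ne^{-\mu/2}\le(2e)^ne^{-\eps N/4}.
\]
There are at most $\binom{N+n}{n}\le(2eK)^n$ vectors $b$, and at most $(eK)^{2n}$ sets $B$ for each. The probability of making at least $N$ placements is thus at most
\[
\bigl(4e^4K^3e^{-\eps K/4}\bigr)^n .
\]
For $K\ge C\eps^{-1}\log(2/\eps)$ with a sufficiently large constant $C$, this is at most $e^{-\eps N/8}$. Summing over $N$ proves the theorem.
\end{proof}

\subsection{Deterministic Routing}

The family in Lemma~\ref{lem:cover} depends on future jobs. To route deterministically, we use a partition that is fixed in advance. Assume for now that all weights are at least $1/k$, where $k\ge2$. Every option then satisfies $uv\ge x_{ij}r\ge1/k$.

\paragraph{Cells.}
Let $\gamma=1+\eps/4$, so that $\gamma^3\le\alpha$. Let $\ell_1=1$ and $\ell_{q+1}=2^{\ell_q}$. We partition the quadrant of each machine as follows.
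\begin{itemize}
\item Points with $uv>1$ are grouped by $(\lceil\log_\gamma u\rceil,\lceil\log_\gamma v\rceil)$ into \emph{upper cells}.
\item A point with $uv\le1$ belongs to \emph{tier} $q$ if $2^{-\ell_q}<uv\le1/\ell_q$. The points of tier $q$ are grouped by $\lceil(\log_2v)/\ell_q\rceil$ into \emph{lower cells}.
\end{itemize}
Only the $O(\log^* k)$ tiers with $\ell_q\le k$ contain options, and we discard the others.

\paragraph{Balancing rule.}
Each cell $c$ has a balance $d_c$, initially $0$. For the $r$-th placement of $j$, let $c_i$ be the cell containing $(i,j,r)$. Choose a machine $i^*\in\M(j)$ that minimizes $d_{c_i}$. Then add $1$ to $d_{c_{i^*}}$, and subtract $x_{ij}$ from $d_{c_i}$ for every $i\in\M(j)$.

Thus $d_c$ is the number of placements in $c$ minus the weight of the options of $\Omega_b$ in $c$. A placement increases $\sum_cd_c^2$ by
\[
2\Bigl(d_{c_{i^*}}-\sum_ix_{ij}d_{c_i}\Bigr)+\sum_i\bigl(\one[i=i^*]-x_{ij}\bigr)^2\le2 .
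\]
After $N$ placements we therefore have
\begin{equation}\label{eq:balance}
\sum_cd_c^2\le2N .
\end{equation}

\begin{lemma}\label{lem:lowerweight}
The options in a lower cell have total weight at most $2$.
\end{lemma}
\begin{proof}
For some $v_0$ and $\ell=\ell_q$, the points of the cell satisfy $v_0<v\le2^\ell v_0$ and $uv\le1/\ell$. The cell lies in the down-closed set given by $v\le2^\ell v_0$ and $u\le1/(\ell\max\{v,v_0\})$. This set has area $1/\ell+\ln2\le2$. Apply Lemma~\ref{lem:area}.
\end{proof}

\begin{lemma}\label{lem:cells}
Consider the moment just after the $N$-th placement, when exactly $n$ jobs have arrived, and let $K=N/n$. The numbers $Q_1$ of upper cells and $Q_2$ of lower cells that meet the staircases satisfy
\[
Q_1=O\bigl(n\eps^{-2}\ln^2(eK)\bigr),\qquad Q_2=O\bigl(n(\log^* k+\ln(eK))\bigr).
\]
\end{lemma}
\begin{proof}
Fix a machine $i$. We charge the cells that meet $S_i$ to the jobs of $A_i$.

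\emph{Upper cells.} Consider the row $\gamma^{s-1}<v\le\gamma^s$, and put $z_s=\gamma^sg_i(\gamma^{s-1})$. A point of $S_i$ in this row with $uv>1$ satisfies $\gamma^{-s}<u\le g_i(\gamma^{s-1})$. So the row contributes no cell if $z_s\le1$, and at most $\lceil\log_\gamma z_s\rceil$ cells otherwise. In both cases it contributes $O(\eps^{-1}\ln(1+z_s))$ cells. By subadditivity,
\[
\ln(1+z_s)\le\sum_{j\in A_i:\ \gamma^{s-1}p_{ij}\le b_j}\ln(1+\gamma^sp_{ij}).
\]
For fixed $j$, the numbers $\gamma^sp_{ij}$ that occur here form a geometric sequence with ratio $\gamma$, bounded by $2b_j$. Those that are at most $1$ sum to $O(1/\eps)$, and there are $O(\eps^{-1}\ln(eb_j))$ others. Summing over all rows, job $j$ is charged $O(\eps^{-2}\ln^2(eb_j))$ cells.

\emph{Lower cells.} Fix a tier and let $\ell=\ell_q$. If its cell with $2^{(s-1)\ell}<v\le2^{s\ell}$ meets $S_i$ at $(u,v)$, then $vg_i(v)\ge uv>2^{-\ell}$. Consequently
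\[
\sum_{j\in A_i:\ 2^{(s-1)\ell}p_{ij}\le b_j}\min\bigl\{1,\,2^{(s+1)\ell}p_{ij}\bigr\}\ge1 .
\]
For fixed $j$, the numbers $2^{(s+1)\ell}p_{ij}$ that occur here form a geometric sequence with ratio $2^\ell$, bounded by $2^{2\ell}b_j$. Those that are at most $1$ sum to at most $2$, and there are at most $3+(\log_2b_j)/\ell$ others. Since $\sum_q1/\ell_q\le2$, job $j$ is charged $O(\log^* k+\ln(eb_j))$ cells over all tiers.

All $n$ counters are at least $1$, and both $\ln(eb)$ and $\ln^2(eb)$ are concave for $b\ge1$. Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chores-det}]
Use the notation of Lemma~\ref{lem:cells}, and let $Q=Q_1+Q_2$. By Lemma~\ref{lem:stairs}, these $Q$ cells contain at least $N-n$ placements.

An upper cell that meets $S_i$ lies in the dilated set $\gamma S_i$, which is down-closed. By Lemma~\ref{lem:area}, the options in all these upper cells have weight at most $\gamma^2N/\alpha\le N/\gamma$. The options in the lower cells have weight at most $2Q_2$ by Lemma~\ref{lem:lowerweight}. By~\eqref{eq:balance} and Cauchy--Schwarz, the balances of the $Q$ cells sum to at most $\sqrt{2NQ}$. Hence
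\[
N-n\le N/\gamma+2Q+\sqrt{2NQ}.
\]
As $1-1/\gamma\ge\eps/5$, we get $N=O(n/\eps+Q/\eps^2)$. Lemma~\ref{lem:cells} gives $K=O(\eps^{-2}\log^* k+\eps^{-4}\ln^2(eK))$, and so
\[
K=O\bigl(\eps^{-2}\log^* k+\eps^{-4}\log^2(2/\eps)\bigr).
\]

For the equal split we may take $k=m$. For general weights, discard those below $\eps/(4m)$ and renormalize the rest. Each share grows by a factor of at most $1/(1-\eps/4)$. Run the algorithm on these weights with parameter $\eps/2$. It is $(1+\eps)$-\PropOne{} for the original shares because $(1+\eps/2)/(1-\eps/4)\le1+\eps$. Now $k=4m/\eps$ and $\log^* k=O(\log^* m+\log(2/\eps))$, which gives the stated bound.
\end{proof}

\subsection{A Lower Bound}

The next construction iterates the $\Omega(\sqrt m)$ instance of~\cite{BMS26} over geometrically growing sizes.

\begin{theorem}\label{thm:chores-lb}
Let $\alpha\ge1$, $k=\lfloor2\alpha\rfloor+1$, and $T=\lfloor\log_2(m/k^2)\rfloor$. If $T\ge1$, every deterministic algorithm that maintains $\alpha$-\PropOne{} for chores has recourse at least $T/(T+k)$, even under identical valuations. For $\alpha=o(\log m)$, this is $1-o(1)$.
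\end{theorem}
\begin{proof}
Let $s_t=2^tk^2/m$, so that $s_t\le1$ for $0\le t\le T$. First release $k$ jobs of size $1$ that are eligible for all machines. In round $t=1,\dots,T$, release a job of size $s_t$ that is eligible exactly for the machines currently holding the initial jobs.

We show by induction that after round $t\ge0$ no machine holds two jobs of size at least $s_t$. By the induction hypothesis, the job of each round so far had $k$ eligible machines. So every share is at most $k/m+(s_1+\dots+s_t)/k<2s_t/k<s_t/\alpha$, and the claim follows from $\alpha$-\PropOne.

Thus the machine that receives the job of round $t$ must give up its initial job. This forces $T$ reassignments during $T+k$ arrivals.
\end{proof}

\section{Online Proportionality for Goods}\label{sec:goods}

For goods no routing rule is needed, since an agent who is treated unfairly can pick a good for itself.

\begin{theorem}\label{thm:goods}
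For additive goods and every $\eps>0$, a deterministic online algorithm maintains $(1+\eps)$-\PropOne{} with recourse at most $1/\eps$.
\end{theorem}

\paragraph{Claiming algorithm.}
Let $\alpha=1+\eps$, and let $E_i$ be the set of goods so far for which $i$ is eligible. Agent $i$ has a set $C_i\subseteq A_i$ of \emph{claimed} goods. A new good $j$ goes to any eligible agent, unclaimed and with counter $b_j=0$. Agent $i$ is \emph{short} if
\[
p_i(C_i)+\max_{j\in E_i\setminus C_i}p_{ij}<\PS_i/\alpha,
\]
where an empty maximum is $0$. While some agent $i$ is short, it picks a good $j\in E_i\setminus C_i$ with $p_{ij}>0$ that minimizes $(b_j+1)/p_{ij}$. It takes and claims this good, cancelling any earlier claim on it, and $b_j$ increases by one. Such a good exists because $p_i(C_i)<\PS_i\le p_i(E_i)$.

\begin{lemma}\label{lem:goods}
At every moment and for every agent $i$,
\[
\alpha\sum_{j\in C_i}b_j\le\sum_{j\in E_i}x_{ij}(b_j+1).
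\]
\end{lemma}
\begin{proof}
For $\lambda>0$, let $H=\{j\in C_i:b_j\ge\lambda p_{ij}\}$ and $U=\{j\in E_i:b_j+1\ge\lambda p_{ij}\}$. We show that
\begin{equation}\label{eq:level}
\alpha\,p_i(H)\le\sum_{j\in U}x_{ij}p_{ij}.
\end{equation}
Integrating over $\lambda$ then proves the lemma.

Suppose that $H\ne\emptyset$. Let $h$ be the good of $H$ that was claimed most recently, say at time $t$, and let $C'$ be the claimed set of $i$ just after that claim. Then $H\subseteq C'$. Since $i$ was short, $\alpha\,p_i(C')<\PS_i(t)$.

At that moment, every good $j\le t$ in $E_i\setminus C'$ satisfied $b_j+1\ge\lambda p_{ij}$, by the choice of $h$. Counters do not decrease, so all these goods are in $U$. So are the goods of $H$. Using $x_{ij}\le1$, we obtain
\[
\sum_{j\in U}x_{ij}p_{ij}\ \ge\ \PS_i(t)-p_i(C'\setminus H)\ \ge\ \alpha\,p_i(C')-p_i(C'\setminus H)\ \ge\ \alpha\,p_i(H).
\]
This is~\eqref{eq:level}.
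\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:goods}]
Suppose that $n$ goods have arrived and $N=\sum_jb_j$ claims have been made. Every good with a positive counter is claimed by exactly one agent. Summing Lemma~\ref{lem:goods} over the agents gives $\alpha N\le N+n$. So $N\le n/\eps$, and the loop terminates.

When it does, no agent is short. Each agent $i$ reaches $\PS_i/\alpha$ with $C_i$ and at most one further good of $E_i$. Whether or not $i$ owns that good, $\alpha$-\PropOne{} holds.
\end{proof}

The recourse cannot stay bounded as $\eps$ tends to zero. We adapt the path-merging argument for online matching~\cite{GKKV95}.

\begin{theorem}\label{thm:goods-lb}
Let $\eps\ge0$, and let $s$ be a power of two with $8\le s\le m$ and $s\eps<1$. Every deterministic algorithm that maintains $(1+\eps)$-\PropOne{} for unit-value goods has recourse at least $(\log_2s-2)/16$. In particular, exact \PropOne{} requires recourse $\Omega(\log m)$.
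\end{theorem}
\begin{proof}
Use $s$ agents, and begin with one \emph{common} good eligible for all of them. Each later good has two eligible agents, and we view it as an edge that points to its owner. The edges will form disjoint paths.

An interior vertex of a path has share $1+1/s>1+\eps$, so it must own a good. Hence, on a path whose agents do not own the common good, no two edges point away from each other. Otherwise some vertex between them would own nothing.

We start from $s$ single vertices and proceed in rounds $\ell=1,2,4,\dots,s/4$. Round $\ell$ begins with $s/\ell$ paths of $\ell$ vertices each. On each path, choose an end from which at least half of the edges point away. Pair up the paths, and join the chosen ends of each pair by a new edge.

At the end of the round, consider a joined path that does not own the common good. On one of its two halves, all edges that pointed away from the junction must have been reversed. For $\ell\ge2$, the round therefore costs at least $(s/(2\ell)-1)(\ell-1)/2\ge s/16$ reassignments. There are $\log_2s-2$ such rounds and at most $s$ goods.
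\end{proof}

\section{Proportionality without Multiplicative Loss}\label{sec:additive}

For chores, let $q_{i1}\ge q_{i2}$ be the two largest sizes, for agent $i$, of jobs that it owns. For goods, let them be the two largest sizes of goods that it is eligible for and does not own. Missing items count as $0$. Put $\tau=1$ for chores and $\tau=-1$ for goods.

\begin{theorem}\label{thm:additive}
For additive chores, and for additive goods, and for $0<\eps\le1$, a deterministic online algorithm with recourse $O(\eps^{-2}\log^3m\,\log(m/\eps))$ maintains
\[
\tau\,(L_i-\PS_i)\le q_{i1}+\eps\,q_{i2}\qquad\text{for every agent }i.
\]
For $\eps=1$, this is \PropTwo{} with recourse $O(\log^4m)$.
\end{theorem}

A \emph{fractional allocation} $y$ has entries $y_{ij}\ge0$ for $i\in\M(j)$, with $\sum_iy_{ij}=1$. Its \emph{support} is the bipartite graph of positive entries. We call $y$ \emph{$\Lambda$-sparse} if the items can be split into at most $\Lambda$ groups, each with acyclic support. In that case, for every set of $a$ agents, at most $\Lambda a$ items have two support neighbors in the set.

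Each agent orders its eligible items by nonincreasing size, breaking ties by arrival time. A \emph{prefix} of an agent is a prefix of this order, and $y_i(P)=\sum_{j\in P}y_{ij}$. We first round a changing sparse allocation, and then construct one.

\begin{lemma}\label{lem:round}
Let $0<\delta\le1$. Suppose that after every arrival we are given a $\Lambda$-sparse fractional allocation $y$ of the items so far. Then we can maintain an allocation with
\begin{equation}\label{eq:prefix}
\tau\bigl(|A_i\cap P|-y_i(P)\bigr)\le1+\delta\qquad\text{for every agent $i$ and prefix $P$ of $i$},
\end{equation}
using $O\bigl((\Lambda/\delta)\log(m\Lambda/\delta)\bigr)$ reassignments for each entry of $y$ that changes. The entries of a new item count as previously zero.
\end{lemma}
\begin{proof}
We keep every item at one of its support neighbors. For each agent $i$, form a chain of nodes $(i,j)$ in the order of $i$, followed by a common \emph{sink}. Let $P_{ij}$ be the prefix ending in $j$. Each node has an integer label $f(i,j)$, which is meant to equal $|A_i\cap P_{ij}|$. Put $e(i,j)=f(i,j)-y_i(P_{ij})$. We maintain the invariant $\tau e(i,j)\le1+\delta$. The \emph{excess} of a node is
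\[
f(\mathrm{pred})+\one[\sigma(j)=i]-f(i,j)\ =\ e(\mathrm{pred})-e(i,j)+\one[\sigma(j)=i]-y_{ij},
\]
where $\mathrm{pred}$ is the preceding node and its terms are $0$ if there is none. If all excesses vanish, then the labels are correct and~\eqref{eq:prefix} holds.

\emph{Updates.} A node of a new item starts with the label of its predecessor. For each entry $y_{ij}$ that changes, subtract $\tau$ from the labels of $(i,j)$ and all later nodes of $i$. This preserves the invariant and changes one excess by $1$. Then give the new item, and every item whose owner left its support, to a support neighbor. Altogether, each changed entry causes $O(1)$ reassignments and $O(1)$ absolute excess.

\emph{Moving excess.} Three operations move one unit of excess.
\begin{itemize}
\item Raising $f(i,j)$ by one moves it from $(i,j)$ to the successor.
\item Lowering $f(i,j)$ by one moves it from the successor to $(i,j)$.
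\item Reassigning $j$ to a support neighbor $i'$ moves it from $(\sigma(j),j)$ to $(i',j)$.
\end{itemize}
A label change is allowed if it preserves the invariant. View the allowed operations as arcs of a directed graph. The operations along a simple path can all be performed together, and they change the excess only at its ends. We show that the total absolute excess, if positive, can be reduced along a path with $O((\Lambda/\delta)\log(m\Lambda/\delta))$ reassignments. This proves the lemma.

\emph{Positive excess.} Let $z$ be a node of positive excess. Let $R_s$ be the set of nodes reachable from $z$ with at most $s$ reassignments, and let $a_s$ be the number of agents with a node in $R_s$. Suppose that $R_s$ contains neither the sink nor a node of negative excess.

Consider a maximal run of consecutive nodes of one chain in $R_s$. The label of its last node cannot be raised, so that node has $e>\delta$. The label of the node before the run, if there is one, cannot be lowered, so that node has $e<-\delta$. When we sum the excesses over the run, the terms in $e$ therefore telescope to less than $-\delta$. There are at least $a_s$ runs, and the total excess of $R_s$ is positive. Hence
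\begin{equation}\label{eq:cut}
\sum_j\Bigl(\one[(\sigma(j),j)\in R_s]-\sum_{i:\ (i,j)\in R_s}y_{ij}\Bigr)>\delta a_s .
\end{equation}
Let $X_s$ be the set of items with a positive term, so $|X_s|>\delta a_s$. Such an item has its owner's node in $R_s$ and another support node outside. All its support nodes lie in $R_{s+1}$, so its term is zero from then on.

Thus $X_0,\dots,X_s$ are disjoint, and each of their items has two support neighbors among the $a_{s+1}$ agents met by $R_{s+1}$. With $T_s=a_0+\dots+a_s$, sparsity gives $\delta T_s\le\Lambda a_{s+1}$. So $T_{s+1}\ge(1+\delta/\Lambda)T_s$, and the same holds for all smaller $s$. Since $T_0=1$ and $T_{s+1}\le(s+2)m$, we conclude that $s=O((\Lambda/\delta)\log(m\Lambda/\delta))$. Beyond this bound, $R_s$ contains the sink or a node of negative excess, which gives the path.

\emph{Negative excess.} If $z$ has negative excess, let $R_s$ be the set of nodes from which $z$ is reachable with at most $s$ reassignments. Suppose that it contains neither the sink nor a node of positive excess. Now the terms in $e$ of each run telescope to more than $\delta$, so the sum in~\eqref{eq:cut} is less than $-\delta a_s$. Let $X_s$ be the set of items with a negative term. Such an item has a support node in $R_s$ and its owner's node in $R_{s+1}\setminus R_s$, so its term is nonnegative from then on. The same counting applies.
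\end{proof}

We use a standard fact in the spirit of~\cite{LST90}: a fractional allocation can be given acyclic support without enlarging the support and without making any agent worse off. Indeed, a support cycle through $s$ items has an $s$-dimensional space of perturbations that preserve the item totals. Some nonzero perturbation also preserves the fractional loads of $s-1$ of its agents. Choose its sign so that the last agent is not harmed, move until an entry vanishes, and repeat. We call this \emph{cycle cancelling}.

\begin{lemma}\label{lem:sparse}
Let $0<\delta\le1$. We can maintain online an $O(\log m)$-sparse fractional allocation $y$, with $O(\delta^{-1}\log^2m)$ amortized entry changes per arrival, such that after every arrival each agent $i$ has numbers $w_{ij}\in[0,1]$ with
\[
\tau\Bigl(\sum_jw_{ij}p_{ij}-\PS_i\Bigr)\le0
\qquad\text{and}\qquad
\tau\bigl(y_i(P)-w_i(P)\bigr)\le\delta\quad\text{for every prefix }P.
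\]
\end{lemma}
\begin{proof}
Let $h=\lceil\log_2m\rceil$ and $\eta=\delta/h$. At time $t$, the first $2^h\lfloor t/2^h\rfloor$ items form the \emph{base}. The others are split into at most $h$ consecutive \emph{blocks} of decreasing size, following the binary expansion of $t\bmod2^h$. The base and each block will have acyclic support.

Whenever the base grows, allocate its $2^h$ new items according to $x$. Apply cycle cancelling to them together with the old base items that are split, of which there are at most $m-1$. This writes $O(m)$ positive entries. On the base, every agent is at least as well off under $y$ as under $x$.

When a block $B$ is formed, call $i$ \emph{light} in $B$ if $\sum_{j\in B}x_{ij}<\eta$, and \emph{heavy} otherwise. At most $|B|/\eta$ agents are heavy. Consider the polytope of fractional allocations of $B$ in which each heavy agent is at least as well off as under $x$. For chores, require in addition that $\sum_{j\in B}y_{ij}\le\eta$ for each light agent.

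The polytope contains $x$. At any of its points, at most $|B|/\eta$ constraints of light agents are tight. So a vertex has at most $|B|+2|B|/\eta$ positive entries. Take a vertex and apply cycle cancelling, pretending that all sizes of light agents equal $1$. The result stays in the polytope, and we use it as $y$ on $B$ until the block is dissolved.

During $n$ arrivals, at most $n/2^s$ blocks of size $2^s$ are formed. Hence $O(nh/\eta)$ entries change in total.

On blocks in which $i$ is light, let $w_{ij}=0$ for chores and $w_{ij}=x_{ij}$ for goods. Elsewhere let $w_{ij}=y_{ij}$. Under $w$, agent $i$ is at least as well off as under $x$ on the base and on each block. This gives the first inequality. Each block contributes at most $\eta$ to the left side of the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
Apply Lemmas~\ref{lem:round} and~\ref{lem:sparse} with $\delta=\eps/2$. The product of their bounds is the stated recourse.

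Fix an agent $i$. For $\theta\ge0$, let $P_\theta$ be its prefix of items with $p_{ij}>\theta$. Let $\nu(\theta)$ be $|P_\theta\cap A_i|$ for chores and $|P_\theta\setminus A_i|$ for goods. By the two lemmas, $\tau(|A_i\cap P_\theta|-w_i(P_\theta))$ is at most $1+\eps$. It is also at most $\nu(\theta)$, because $0\le w_{ij}\le1$. Therefore
\[
\tau(L_i-\PS_i)\le\int_0^\infty\tau\bigl(|A_i\cap P_\theta|-w_i(P_\theta)\bigr)\,d\theta
\le\int_0^\infty\min\{\nu(\theta),1+\eps\}\,d\theta=q_{i1}+\eps q_{i2}.\qedhere
\]
\end{proof}

\section{Conclusion}

The large online price of eligibility depends on decisions being final. For arbitrary additive valuations, the \PropOne{} factor falls to $1+\eps$ with constant amortized recourse for goods and nearly constant amortized recourse for chores.

Two questions remain. For chores and fixed $\eps$, the optimal deterministic recourse lies between $1-o(1)$ and $O(\log^* m)$. Is it constant? For goods, exact \PropOne{} needs deterministic recourse $\Omega(\log m)$, and Theorem~\ref{thm:additive} comes within an $\eps$ fraction of one item of it in both settings. Can exact \PropOne{} be maintained with polylogarithmic recourse?

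\end{document}
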